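# Projected versus intrinsic minimal positive bases in Riemannian direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian direct-search methods poll along positive spanning sets (PSSs) of tangent spaces, which are either built intrinsically or projected from the ambient space. Their evaluation bound is proportional to the complexity measure of the PSS, that is, its cardinality divided by its squared cosine measure. Cavarretta, Goyens, Royer and Yger proved that the intrinsic coordinate PSS beats the projected one on the hypersphere, and left other PSSs and other manifolds open.

In this paper, we show that the comparison is often reversed for the two minimal positive bases in their study. Consider a uniformly random $m$-dimensional subspace of $\mathbb R^{m+k}$, and fix $\delta\in(0,1)$. With probability tending to one as $m\to\infty$, the projected PSS has the smaller complexity measure if $2\le k\le(2-\delta)m^2\log m$, and the larger one if $k=1$ or $k\ge(2+\delta)m^2\log m$. For $k=m$, projection lowers the true worst-case cost of reaching gradient norm $\varepsilon$ from $\Theta(m^3\varepsilon^{-2})$ to $\Theta(m^2\varepsilon^{-2})$ evaluations. We also compare the complexity measures on randomly oriented spheres and low-rank matrix manifolds.

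## 1 Introduction

A direct-search method compares function values along a finite set of polling directions. Its guarantees depend on the size of this set and on its cosine measure [13, 18]. In dimension $m$, the coordinate vectors and their negatives yield a bound of order $m^2\varepsilon^{-2}$ evaluations, and no PSS gives a better order in that bound [4]. Minimal positive bases use only $m+1$ directions, but the standard ones yield $m^3\varepsilon^{-2}$.

On a submanifold of $\mathbb R^n$, the directions must be tangent. Kungurtsev et al. [14] obtained them by projecting an ambient PSS. Cavarretta et al. [3] established complexity bounds and compared projection with an intrinsic construction. They showed that projection never decreases the cosine measure. They also showed that, for the coordinate PSS on the hypersphere, the intrinsic construction has the better complexity measure.

For minimal positive bases, these results bound the projected complexity measure by about $n^3$, against $m^3$ for the intrinsic one. Yet the experiments in [3] suggest a more complicated picture. In Table 4(b) of that paper, with $m=4$ and codimensions $0,2,4,8,16,32$, the intrinsic method wins on fractions $0.63$, $0.44$, $0.44$, $0.46$, $0.66$, $0.76$ of the problems. Most of those problems are posed on random subspaces.

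Random subspaces have long been studied in convex geometry. The order $\sqrt{\log(en/k)/k}$ for the radius of a section of codimension $k$ goes back to Kashin [12] and Garnaev and Gluskin [7] for the $\ell_1$ ball. Carl and Pajor [2] treated polytopes with few vertices, and [10] gives recent bounds for general bodies. The related threshold $k/(2\log(n/k))$ appears in work of Donoho and Tanner [5] on faces of projected simplices. For independent random directions, the cosine measure was studied by Forstater and Strohmer [6], building on Bonnet and O'Reilly [1]. Our first-order estimates adapt standard methods from this area. Comparing the two polling strategies in bounded codimension requires finer arguments, because there the two complexity measures have the same order.

In this paper, we estimate the complexity measure of both minimal positive bases of [3] after projection onto a random subspace of large dimension $m$ and codimension $k=n-m$. It is U-shaped in $k$:

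- for $\log m\ll k\ll m$, it is asymptotic to $2m^3\log(m/k)/k$;
- for $k$ proportional to $m$, it has the optimal order $m^2$;
- for $n\gg m\gg\log n$, it is asymptotic to $nm/(2\log(n/m))$.

We then locate both ends of the range in which projection beats the intrinsic PSS of the same type. This range starts at exactly $k=2$ and ends at $k\sim2m^2\log m$. On subspaces, the complexity measure gives the true worst-case cost up to constants, so the large gaps we find are gaps in function evaluations.

The remainder of the paper is structured as follows. Section 2 recalls the framework. Section 3 collects geometric and probabilistic lemmas. Section 4 contains the main results, on random subspaces. Section 5 treats curved manifolds, and Section 6 concludes.

**Notations.** We write $k=n-m\ge1$ and $N=n+1$. Norms are Euclidean, logarithms are natural, and $\operatorname{rad}K=\max_{v\in K}\|v\|$. For a standard Gaussian vector $g$, the Gaussian width of $S$ is $\omega(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$. In dimension $j$, the mean $a_j=\mathbb E\|g\|$ lies in $[\sqrt{j-1},\sqrt j]$. Random subspaces and orthogonal matrices follow the uniform (Haar) distribution.

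Limits are taken along an arbitrary sequence of pairs $(m,n)$ with $m\to\infty$. When a proof distinguishes ranges of $k$, we split the sequence accordingly. An event holds *whp* if its probability tends to one. We write $X\sim Y$ if $X/Y\to1$ in probability, and $X\ll Y$ if $X/Y\to0$. Finally, $X\lesssim Y$ means that $X\le CY$ whp for an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## 2 Riemannian direct-search framework

In this section, we recall the polling sets of [3] and relate their complexity measure to the cost of direct search.

### 2.1 Background on polling sets

For a finite set $D$ of unit vectors in a Euclidean space, the *cosine measure* is
$$\operatorname{cm}(D)=\min_{\|v\|=1}\max_{d\in D}\langle d,v\rangle .$$
The set is a PSS if $\operatorname{cm}(D)>0$, and its *complexity measure* is then $\chi(D)=|D|\operatorname{cm}(D)^{-2}$.

**Definition 2.1** ([3]). Let $D$ be a PSS of $\mathbb R^n$. Its *projected PSS* on a subspace $T$ is
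$$P_T(D)=\left\{\frac{\operatorname{proj}_Td}{\|\operatorname{proj}_Td\|}\ :\ d\in D,\ \operatorname{proj}_Td\ne0\right\},$$
with cosine measure computed in $T$. For an embedded submanifold $\mathcal M$, the projected complexity measure is
$$\chi_{\mathcal M}=\Big(\sup_{x\in\mathcal M}|P_{\mathrm T_x\mathcal M}(D)|\Big)\Big(\inf_{x\in\mathcal M}\operatorname{cm}(P_{\mathrm T_x\mathcal M}(D))\Big)^{-2}.$$

For a subspace, this reduces to $\chi_T=\chi(P_T(D))$. By [3, Proposition 4.1],
$$\operatorname{cm}(P_T(D))\ge\operatorname{cm}(D).\tag{2.1}$$

Throughout, the set being projected is one of the following minimal positive bases $D_n=\{d_0,\dots,d_n\}$. All our results hold for both. We write $R_n=1/\operatorname{cm}(D_n)$.

**Example 2.1** (Uniform angles). The $d_i$ are unit vectors with pairwise inner products $-1/n$. Here $R_n=n$.

**Example 2.2** (Basis and sum of negatives). We take $d_0=-\mathbf 1/\sqrt n$ and $d_i=e_i$ for $i\ge1$, where $\mathbf 1=(1,\dots,1)$. Here $R_n^2=n^2+2(n-1)\sqrt n$ [11].

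The *intrinsic PSS* places an isometric copy of $D_m$ in each tangent space. On every $m$-dimensional manifold, its complexity measure is
$$I_m=(m+1)R_m^2\sim m^3.$$
The formulas for $R_n$ show that $I_n/n^3$ is nonincreasing for $n\ge3$, and give
$$I_n\le(n/m)^3I_m\quad(3\le m\le n),\qquad I_n/I_{n-1}=1+3/n+o(1/n).\tag{2.2}$$

A special subspace shows that projection can help. For $n=2m$ and $T=\{(y,-y):y\in\mathbb R^m\}$, Example 2.2 projects to an orthonormal basis and its negatives, so $\chi_T=2m^2$. We will prove that this order is typical when $n=2m$.

### 2.2 Complexity measure and function evaluations

Algorithm 1 of [3] has parameters $c>0$, $0<\alpha_0\le\alpha_{\max}$ and $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$. Consider it on a linear space, with retraction $x+v$ and a fixed PSS $D$ of unit vectors. An iteration looks for $d\in D$ such that
$$f(x+\alpha d)<f(x)-c\alpha^2/2.$$
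If it finds one, it moves to $x+\alpha d$ and replaces $\alpha$ by $\min\{\gamma_{\rm inc}\alpha,\alpha_{\max}\}$. Otherwise it has spent $|D|$ evaluations, and it replaces $\alpha$ by $\gamma_{\rm dec}\alpha$.

Fix $L,\Delta>0$ and any rule for ordering and selecting directions. Consider functions with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$. Let $\mathcal E(D,\varepsilon)$ be the worst-case number of evaluations needed to reach an iterate with $\|\nabla f\|\le\varepsilon$. An elementary example shows that the known upper bound has the right order.

**Proposition 2.1.** There are constants $\varepsilon_0,C_-,C_+>0$, depending only on $L$, $\Delta$ and the algorithmic parameters, such that
$$C_-\,\chi(D)\,\varepsilon^{-2}\le\mathcal E(D,\varepsilon)\le C_+\,\chi(D)\,\varepsilon^{-2}\qquad(0<\varepsilon<\varepsilon_0).$$

**Proof.** The upper bound is [3, Corollary 4.1]; see also [18]. For the lower bound, set
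$$\varepsilon_0=\min\{1,\ \sqrt{L\Delta}/2,\ c\alpha_0/(4\gamma_{\rm inc})\}.$$
Let the unit vector $v$ attain $\kappa=\operatorname{cm}(D)$, and put $\ell=\Delta/(4\varepsilon)$. Take $f(x)=\psi(\langle v,x-x_0\rangle)$, where
$$\psi'(t)=\min\{0,\,-2\varepsilon+L(t-\ell)_+\}.$$
Its gradient is $L$-Lipschitz, and $f(x_0)-\inf f=\Delta/2+2\varepsilon^2/L\le\Delta$. The gradient norm is $2\varepsilon$ as long as $\langle v,x-x_0\rangle\le\ell$.

A step $\alpha d$ increases $\langle v,x\rangle$ by at most $\kappa\alpha$, so it lowers $f$ by at most $2\varepsilon\kappa\alpha$. Success therefore requires $\alpha<4\varepsilon\kappa/c\le\alpha_0/\gamma_{\rm inc}$. Hence the number $n_s$ of successes needed is at least $c\Delta/(16\kappa^2\varepsilon^2)$, and the cap $\alpha_{\max}$ is never active.

Let $n_u$ count the failures before the last of these successes. Just after that success, the step size is $\alpha_0\gamma_{\rm inc}^{n_s}\gamma_{\rm dec}^{n_u}\le\alpha_0$. Thus $n_u\ge n_s\log\gamma_{\rm inc}/|\log\gamma_{\rm dec}|$, and each failure costs $|D|$ evaluations. $\square$

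## 3 Intermediate lemmas

We first express the projected cosine measure through a section of a simplex, and then gather the probabilistic estimates we need.

### 3.1 The polar simplex

Let $w_i=\|\operatorname{proj}_Td_i\|$. By homogeneity,
$$\operatorname{cm}(P_T(D_n))^{-1}=\operatorname{rad}\{v\in T:\langle d_i,v\rangle\le w_i\ \text{for all }i\}.\tag{3.1}$$
Define
$$K=\{v\in\mathbb R^n:\langle d_i,v\rangle\le1\ \text{for all }i\},\qquad\rho=\operatorname{rad}(K\cap T)/R_n\le1.$$
If $T$ is random and $m\ge2$, then $T^\perp$ almost surely meets each plane $\operatorname{span}(d_i,d_j)$ only at $0$. In that case $|P_T(D_n)|=N$, and (3.1) gives
$$I_n\,\rho^2\min_iw_i^2\ \le\ \chi_T\ \le\ I_n\,\rho^2.\tag{3.2}$$

We call a family of vectors *obtuse* if its pairwise inner products are nonpositive.

**Lemma 3.1.** Let $n\ge3$. The set $K$ is a simplex with vertices $z_0,\dots,z_n$, where $\|z_i\|=R_n$ for $i\ge1$. With $\zeta_i=z_i/\|z_i\|$, the following hold.

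1. The families $(d_i)$ and $(\zeta_i)$ are obtuse, and $\langle\zeta_i,\zeta_j\rangle\ge-1/(n-1)$ for $i,j\ge1$.
2. Every $v\in K$ equals $R_n\sum_iq_i\zeta_i$ for some $q\ge0$ with $\sum_iq_i\le1$ and $\|q\|\le\|v\|/R_n+2/\sqrt n$.
3. Every $v\in\mathbb R^n$ satisfies $\|v\|^2\le\sum_i\langle d_i,v\rangle^2\le(1+1/n)\|v\|^2+\langle d_0,v\rangle^2$.
4. There are weights $\lambda_i>0$ with sum $1$ and $\sum_i\lambda_id_i=0$. For $x$ uniform on $\mathbb S^{n-1}$, they satisfy $\sum_i\lambda_i\langle d_i,x\rangle^2\sim1/n$.

**Proof.** Let $p$ denote the barycentric coordinates of $v\in K$.

In Example 2.1, we have $z_i=-nd_i$ and $\lambda_i=1/N$, and $\sum_id_id_i^\top$ is $1+1/n$ times the identity. This gives items 1, 3 and 4. Item 2 holds with $q=p$, because $\|v\|^2/n^2=(1+1/n)\|p\|^2-1/n$.

In Example 2.2, put $b=n+\sqrt n$, so that $n\le R_n\le b$. The vertices are $z_0=\mathbf 1$ and $z_i=\mathbf 1-be_i$. For distinct $i,j\ge1$,
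$$\langle z_0,z_i\rangle=-\sqrt n,\qquad\langle z_i,z_j\rangle=-n-2\sqrt n\ge-R_n^2/(n-1),$$
which gives item 1. For item 2, take $q_0=p_0\sqrt n/R_n\le1/\sqrt n$ and $(q_1,\dots,q_n)=(p_1,\dots,p_n)=(\mathbf 1-v)/b$. Item 3 is immediate. Finally, $\lambda=(\sqrt n,1,\dots,1)/b$, so the sum in item 4 equals $(1+\sqrt n\langle d_0,x\rangle^2)/b$, where $\mathbb E\langle d_0,x\rangle^2=1/n$. $\square$

### 3.2 Probabilistic estimates

We use five published results. Below, $C$ and $c_0$ are positive absolute constants.

**(T1) Concentration on the sphere** [17, Section 5.1]. If $F$ is $\ell$-Lipschitz on $\mathbb S^{n-1}$, then $\mathbb P(|F-\mathbb EF|>t\ell/\sqrt n)\le2e^{-c_0t^2}$.

**(T2) Gordon's escape theorem** [9]. Let $S\subset\mathbb S^{n-1}$ be closed with $\omega(S)<a_k$. A random subspace of codimension $k$ meets $S$ with probability at most $3.5\exp(-(a_k-\omega(S))^2/18)$.

**(T3) Talagrand's comparison inequality** [17, Sections 8.5–8.6]. Suppose that a continuous process on $S\subset\mathbb S^{n-1}$ satisfies $\mathbb P(|X_v-X_{v'}|>t\sigma\|v-v'\|)\le2e^{-t^2}$ for all $v,v'\in S$ and $t>0$. Then, for $u>0$, we have $\sup_{v,v'}|X_v-X_{v'}|\le C\sigma(\omega(S)+u)$ with probability at least $1-2e^{-u^2}$.

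**(T4) Šidák's inequality** [16]. Centered jointly Gaussian variables satisfy $\mathbb P(\max_i|X_i|\le\tau)\ge\prod_i\mathbb P(|X_i|\le\tau)$.

**(T5) Slepian's inequality** [17, Section 7.2]. Obtuse unit vectors $y_1,\dots,y_b$ satisfy $\mathbb E\max_i\langle g,y_i\rangle\ge\mu_b$. Here $\mu_b$ is the expected maximum of $b$ independent standard normal variables, and $\mu_b\sim\sqrt{2\log b}$ as $b\to\infty$.

Let $E$ be a random $j$-dimensional subspace. For a fixed unit vector $y$, we have $\mathbb E\|\operatorname{proj}_Ey\|=a_j/a_n$. By (T1) and a union bound, any $N$ fixed unit vectors satisfy
$$\max_i\big|\sqrt n\,\|\operatorname{proj}_Ey_i\|-\sqrt j\,\big|\lesssim\sqrt{\log n}.\tag{3.3}$$
For a single vector, the same deviation is bounded in probability.

The next lemma is a classical bound, proved by Gluskin's method [8]. We include the proof to keep track of the leading constant.

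**Lemma 3.2.** For $\delta\in(0,1/2]$, every PSS $D$ of $N$ unit vectors in $\mathbb R^m$ satisfies
$$\chi(D)\ge\frac{(1-\delta)^2Nm}{2\log(4N/(\delta^2m))}.$$

**Proof.** Let $\tau^2=2\log(4N/(\delta^2m))$. By (T4),
$$\mathbb P\Big(\max_{d\in D}|\langle g,d\rangle|\le\tau\Big)\ge(1-e^{-\tau^2/2})^N\ge e^{-\delta^2m/2}.$$
The Chernoff bound $\mathbb P(\|g\|^2\le\theta m)\le(\theta e^{1-\theta})^{m/2}$, with $\theta=(1-\delta)^2$, gives $\mathbb P(\|g\|\le(1-\delta)\sqrt m)\le e^{-\delta^2m}$. Some $g$ thus belongs to the first event and not to the second. Hence $\operatorname{cm}(D)\le\tau/((1-\delta)\sqrt m)$. $\square$

We also need a lower bound on inner products that holds for many directions at once. The increment argument in its proof is adapted from Schechtman [15].

**Lemma 3.3.** There is an absolute constant $C_1$ such that the following holds with $\eta(t)=\mu_{\lfloor t\rfloor}-C_1$. Let $n\ge3$, let $y_1,\dots,y_n\in\mathbb R^n$ be obtuse unit vectors, and let $S\subset\mathbb S^{n-1}$ be nonempty. Let $s$ be a positive integer with $\omega(S)^2\le s\le n$. With probability at least $1-4e^{-s}$, a random orthogonal matrix $U$ satisfies
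$$\max_i\langle Uv,y_i\rangle\ge\eta(n/s)/\sqrt n\qquad\text{for all }v\in S.$$

**Proof.** Choose disjoint blocks $B_1,\dots,B_s$ of $\lfloor n/s\rfloor$ indices each, and set
$$F(x)=\frac1s\sum_{j=1}^s\max_{i\in B_j}\langle x,y_i\rangle\le\max_i\langle x,y_i\rangle .$$
An average of $s$ obtuse unit vectors has norm at most $s^{-1/2}$, so $F$ is $s^{-1/2}$-Lipschitz. By homogeneity and (T5), its mean on the sphere is $\mathbb EF(g)/a_n\ge\mu_{\lfloor n/s\rfloor}/\sqrt n$.

Write $v,v'\in S$ as $a+b$ and $a-b$, so that $a\perp b$. Given $Ua$, the vector $Ub$ is uniform on a sphere of radius $\|v-v'\|/2$ in a subspace of dimension at least $n-1$. The difference $F(Ua+Ub)-F(Ua-Ub)$ is an odd, $2s^{-1/2}$-Lipschitz function of $Ub$. By (T1), the process $X_v=F(Uv)$ satisfies the hypothesis of (T3) with $\sigma=O(1/\sqrt{sn})$.

Taking $u=\sqrt s$, the oscillation of $X$ over $S$ is $O(1/\sqrt n)$, except with probability $2e^{-s}$. By (T1), its value at one fixed point is within $O(1/\sqrt n)$ of the mean, except with probability $2e^{-s}$. Combining the two estimates proves the claim. $\square$

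Note that $\eta(t)\sim\sqrt{2\log t}$ as $t\to\infty$. We fix an absolute constant $A\ge2$ such that $\eta(t)\ge\sqrt{\log t}$ for all $t\ge A$.

## 4 Polling directions on a random subspace

In this section, $T$ is a random $m$-dimensional subspace of $\mathbb R^n$, and $Q=\operatorname{proj}_{T^\perp}$. Equivalently, $T$ is fixed and $D_n$ is rotated at random once, before the algorithm starts.

### 4.1 Complexity measure of the projected PSS

In view of (3.2), we begin with upper and lower bounds on $\rho$.

**Proposition 4.1.** Fix $\delta\in(0,1/8]$. If $k\to\infty$, then whp
$$\rho\le\frac1{1-4\delta}\sqrt{\frac{2\log(N/(\delta^2k))}{k}}.$$

**Proof.** Let $r$ be the right-hand side and let $\tau^2=2\log(N/(\delta^2k))$. Since $\tau\ge2$, we have $r\ge2/\sqrt n$. Put $S=\{v\in\mathbb S^{n-1}:rR_nv\in K\}$. As $K$ is convex and contains $0$, it suffices to show that $T$ misses $S$. We may assume $S\neq\emptyset$.

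For $v\in S$, Lemma 3.1(2) gives $rv=\sum_iq_i\zeta_i$ with $\|q\|\le2r$. Therefore
$$r\langle g,v\rangle\le\tau+2r\Big(\sum_i(\langle g,\zeta_i\rangle-\tau)_+^2\Big)^{1/2}.$$
Each term of the sum has expectation at most $e^{-\tau^2/2}=\delta^2k/N$. It follows that
$$\omega(S)\le\tau/r+2\delta\sqrt k=(1-2\delta)\sqrt k,$$
and (T2) completes the proof. $\square$

**Proposition 4.2.** Suppose $k\le n/A$. Let $s=\max\{k,\lceil\log n\rceil\}$ and $\eta=\eta(n/s)$. Then, whp, $\operatorname{conv}(Q\zeta_1,\dots,Q\zeta_n)$ contains the ball of $T^\perp$ with center $0$ and radius $\eta/\sqrt n$, and
$$\rho\ge\frac{\eta}{\eta+\sqrt n\,\|Q\zeta_1\|}-\frac1{n-1}.\tag{4.1}$$

**Proof.** Apply Lemma 3.3 to $\zeta_1,\dots,\zeta_n$ and to the unit sphere of a fixed $k$-dimensional subspace, whose image under $U$ is taken as $T^\perp$. The support function of the convex hull is then at least $\eta/\sqrt n$ on the unit sphere of $T^\perp$. This proves the inclusion.

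Consequently, some $y\in\operatorname{conv}(\zeta_1,\dots,\zeta_n)$ satisfies
$$Qy=-\frac{\eta}{\sqrt n}\,\frac{Q\zeta_1}{\|Q\zeta_1\|}.$$
Let $\theta$ be the first fraction in (4.1), and let $v=\theta\zeta_1+(1-\theta)y$. Then $Qv=0$ and $R_nv\in K$. By Lemma 3.1(1), $\rho\ge\langle v,\zeta_1\rangle\ge\theta-1/(n-1)$. $\square$

We can now determine how far the bound $\chi_T\le I_n$, which follows from (2.1), can be improved.

**Theorem 4.1.** Let $D_n$ be as in Example 2.1 or 2.2, let $T$ be a random $m$-dimensional subspace of $\mathbb R^n$, and let $m\to\infty$.

1. If $1\le k\le m$, then
$$\chi_T\asymp m^3\min\Big\{1,\frac{\log(2m/k)}k\Big\}.$$
If moreover $\log m\ll k\ll m$, then $\chi_T\sim2m^3\log(m/k)/k$.
2. If $2m\le n\le e^m$, then
$$\chi_T\asymp\frac{nm}{\log(n/m)}.$$
If moreover $n\gg m\gg\log n$, then $\chi_T\sim nm/(2\log(n/m))$.

**Proof.** *Item 1.* By (3.3), $w_i\sim\sqrt{m/n}$ uniformly in $i$. Hence (3.2) gives $\chi_T\asymp m^3\rho^2$, and $\chi_T\sim m^3\rho^2$ when $k\ll m$.

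The upper bound follows from $\rho\le1$ when $k\le\log m$, and from Proposition 4.1 with $\delta=1/8$ otherwise.

For the lower bound, suppose first that $k>n/A$. The claimed order is then $m^2$, and Lemma 3.2 applies. If $k\le n/A$, we use Proposition 4.2. Since $s\ge k$ and $s\to\infty$, we have $\sqrt n\|Q\zeta_1\|\le2\sqrt s$ whp. The term $1/(n-1)$ in (4.1) is negligible, so
$$\rho^2\gtrsim\min\{1,\log(n/s)/s\}.$$
If $s=k$, this is the required bound. If $s=\lceil\log n\rceil$, the right-hand side tends to $1$, which also suffices.

Now let $\log m\ll k\ll m$. Then $s=k$, $\sqrt n\|Q\zeta_1\|\sim\sqrt k$, and $\eta\sim\sqrt{2\log(m/k)}\ll\sqrt k$. Combining (4.1) with Proposition 4.1 for arbitrarily small $\delta$ yields $\rho^2\sim2\log(m/k)/k$.

*Item 2.* Both lower bounds follow from Lemma 3.2. If $n\le Am$, Proposition 4.1 gives $\rho^2\lesssim1/m$, and (3.2) gives $\chi_T\lesssim m^2$.

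If $n>Am$, apply Lemma 3.3 to $d_1,\dots,d_n$ and the unit sphere of an $m$-dimensional subspace, with $s=m$. Whp, every unit vector $v\in T$ satisfies $\langle v,d_i\rangle\ge\eta(n/m)/\sqrt n$ for some $i$. Dividing by $w_i$ and using (3.3), we obtain
$$\operatorname{cm}(P_T(D_n))\ge\frac{\eta(n/m)}{\sqrt m+O(\sqrt{\log n})}.$$
Both upper bounds follow. $\square$

**Remark 4.1.** The theorem does not hold for every subspace. Suppose $\log n\ll m$, and let $T$ be spanned by $z_1$ and a random $(m-1)$-dimensional subspace. Then $\rho=1$, the $N$ projected directions are distinct, and (3.2)–(3.3) give $\chi_T\gtrsim n^2m$.

### 4.2 Comparing the projected and intrinsic PSSs

For bounded $k$, Theorem 4.1 only says that $\chi_T\asymp I_m$. Projection adds $k$ directions and starts from a PSS in higher dimension, which costs a factor of about $1+3k/m$. The question is whether $T$ stays far enough from the vertices of $K$ to make up for this. It does as soon as $k\ge2$.

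**Lemma 4.1.** If $2\le k\le m^{1/4}$, then $\chi_T\le(1-m^{-2/3})I_m$ whp.

**Proof.** Let $\sigma=\min_i\|Q\zeta_i\|/\max_i\|Q\zeta_i\|$, with $i$ ranging over $0,\dots,n$. Write $v\in K\cap T$ as in Lemma 3.1(2). Since $\sum_iq_iQ\zeta_i=0$, the triangle inequality gives $\sigma q_j\le1-q_j$ for every $j$. By obtuseness,
$$\|v\|^2/R_n^2\le\sum_iq_i^2\le\max_jq_j\le\frac1{1+\sigma}.$$
Together with (2.2) and (3.2), this gives
$$\chi_T/I_m\le(1+m^{-3/4})^3/(1+\sigma).\tag{4.2}$$

Since $k\ge2$, each $\|Q\zeta_i\|^2$ stochastically dominates $x_1^2+x_2^2$ for $x$ uniform on $\mathbb S^{n-1}$. Therefore
$$\mathbb P(\|Q\zeta_i\|^2\le t)\le1-(1-t)^{(n-2)/2}\le nt/2.$$
A union bound yields $\min_i\|Q\zeta_i\|\ge1/(n\sqrt{\log n})$ whp, while (3.3) gives $\max_i\|Q\zeta_i\|\lesssim n^{-3/8}$. Hence
$$\sigma\gtrsim n^{-5/8}/\sqrt{\log n}\gg m^{-2/3}\gg m^{-3/4},$$
and the result follows from (4.2). $\square$

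A random hyperplane, by contrast, passes too close to a vertex.

**Lemma 4.2.** If $k=1$, then $\chi_T\ge\big(1-\frac5{2n}\big)I_n$ whp.

**Proof.** Write $T=x^\perp$ with $x=g/\|g\|$, and let $t=(\log n)^{1/4}$. The proof has three steps.

*Step 1: the simplex in (3.1) is close to $K$.* Let $\beta=\sum_i\lambda_iw_i$. Since $0\le1-w_i\le\langle d_i,x\rangle^2$, Lemma 3.1(4) gives $0\le1-\beta\le1.1/n$ whp.

Up to scaling, $\sum_i\lambda_id_i=0$ is the only linear relation among the $d_i$, and the numbers $w_i-\beta$ satisfy it. Thus some $y\in\mathbb R^n$ has $\langle d_i,y\rangle=w_i-\beta$ for all $i$, and
$$\{v:\langle d_i,v\rangle\le w_i\ \text{for all }i\}=y+\beta K.$$
By Lemma 3.1(3),
$$\|y\|^2\le2\sum_i\langle d_i,x\rangle^4+2N(1-\beta)^2.$$
As $\mathbb E\langle d_i,x\rangle^4\le3/n^2$, Markov's inequality gives $\|y\|\le t/\sqrt n$ whp.

*Step 2: some vertex is nearly in $T$.* Let $Z$ count the indices $i\ge1$ with $|\langle g,\zeta_i\rangle|\le t/n$. Then $\mathbb EZ\sim2t/\sqrt{2\pi}\to\infty$. By Lemma 3.1(1), any two of these Gaussian variables have joint density at most $(1+o(1))/(2\pi)$. Hence $\mathbb E[Z(Z-1)]\le(1+o(1))(\mathbb EZ)^2$, and Chebyshev's inequality gives $Z\ge1$ whp. Since $\|g\|\ge\sqrt n/2$ whp, some $i\ge1$ satisfies $|\langle x,\zeta_i\rangle|\le2tn^{-3/2}$.

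*Step 3: moving along an edge.* Put $h=-\langle x,y\rangle/(\beta R_n)$, so that $|h|\le2tn^{-3/2}$. By the inclusion in Proposition 4.2, whp the numbers $\langle x,\zeta_j\rangle$, $j\ge1$, include one above $\sqrt{(\log n)/n}$ and one below $-\sqrt{(\log n)/n}$. Choosing the appropriate one, we find $v=(1-\theta)\zeta_i+\theta\zeta_j$ with $\langle x,v\rangle=h$ and
$$0\le\theta=O\big(t/(n\sqrt{\log n})\big)=o(1/n).$$
The point $y+\beta R_nv$ lies in $(y+\beta K)\cap T$. For large $n$, its norm is at least
$$\beta R_n(1-2\theta)-\|y\|\ge(1-1.2/n)R_n.$$
The claim follows from (3.1). $\square$

We now combine these estimates to compare the two constructions.

**Theorem 4.2.** Let $D_n$ be as in Example 2.1 or 2.2, let $T$ be a random $m$-dimensional subspace of $\mathbb R^{m+k}$, and fix $\delta\in(0,1)$. As $m\to\infty$, the following hold whp.

1. If $2\le k\le(2-\delta)m^2\log m$, then $\chi_T\le(1-m^{-2/3})I_m<I_m$.
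2. If $k=1$ or $k\ge(2+\delta)m^2\log m$, then $\chi_T>I_m$.

**Proof.** The case $k=1$ follows from Lemma 4.2 and (2.2). The range $2\le k\le m^{1/4}$ is Lemma 4.1. For $m^{1/4}\le k\le m^2$, Theorem 4.1 gives $\chi_T/I_m\to0$ in probability.

For $m^2\le k\le m^4$, the same theorem gives
$$\frac{\chi_T}{I_m}\sim\frac{n}{2m^2\log(n/m)}.$$
The right-hand side increases with $n$ in this range, and it tends to $t/2$ when $k\sim tm^2\log m$ with $t>0$ fixed. This proves both claims there. Finally, for $k\ge m^4$ and large $m$, we have $\chi_T\ge N>I_m$ almost surely. $\square$

Combining Proposition 2.1 with Theorem 4.1, and with the bound $\chi_T\ge N$ for $k\ge m^4$, turns the large gaps into statements about the algorithm.

**Corollary 4.1.** Run direct search on a random subspace $T$ as in Section 2.2, with fixed parameters and $\varepsilon<\varepsilon_0$. Poll either along $P_T(D_n)$ or along a fixed isometric copy of $D_m$. As $m\to\infty$, the ratio
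$$\mathcal E(P_T(D_n),\varepsilon)\,/\,\mathcal E(D_m,\varepsilon)$$
tends in probability to $0$ if $\log m\ll k\ll m^2\log m$, and to $\infty$ if $k\gg m^2\log m$. For $k=m$, the two costs are whp $\Theta(m^2\varepsilon^{-2})$ and $\Theta(m^3\varepsilon^{-2})$, respectively.

## 5 Polling directions on curved manifolds

On a curved manifold, the complexity measure depends on the worst tangent space. We show in this section that a single random orientation can serve all tangent spaces at once.

### 5.1 Spheres

We first consider the spheres used in the experiments of [3], placed in a random orientation. The lower threshold moves by exactly one.

**Theorem 5.1.** Let $\mathcal M$ be the unit sphere of a random $(m+1)$-dimensional subspace $E\subset\mathbb R^{m+k}$, and fix $\delta\in(0,1)$. For both choices of $D_n$, as $m\to\infty$, the following hold whp.

1. If $3\le k\le(2-\delta)m^2\log m$, then $\chi_{\mathcal M}<I_m$. If $k=m$, then $\chi_{\mathcal M}\asymp m^2$.
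2. If $k\in\{1,2\}$ or $k\ge(2+\delta)m^2\log m$, then $\chi_{\mathcal M}>I_m$.

**Proof.** Every tangent space $T$ of $\mathcal M$ lies in $E$, so $P_T(D_n)=P_T(P_E(D_n))$. By (2.1),
$$\chi_T\le\chi_{\mathcal M}\le\chi_E.$$
The tangent space at a uniform point of $\mathcal M$ is a random $m$-dimensional subspace. In particular, the largest cardinality of the projected sets is almost surely $N$.

In the range of item 1, Theorem 4.2 and (2.2) give $\chi_E\le(1-(m+1)^{-2/3})I_{m+1}<I_m$. The estimate for $k=m$ follows from Theorem 4.1 applied to $T$ and $E$. Item 2 follows from Theorem 4.2 applied to $T$, except when $k=2$.

For $k=2$, we use an extreme-point argument in the spirit of [3, Theorem 5.1]. Let the unit vector $v\in E$ attain $\operatorname{cm}(P_E(D_n))$. The space $W=E\cap\{v,d_0\}^\perp$ has dimension at least $n-3$. A vertex $u$ of the polytope
$$\{u\in W:|\langle d_i,u\rangle|\le1\text{ for all }i\}$$
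has at least $n-3$ active constraints. By Lemma 3.1(3), $\|u\|^2\ge(1-o(1))n$.

Let $x=u/\|u\|\in\mathcal M$ and $T=\mathrm T_x\mathcal M=E\cap x^\perp$. By (3.3), whp and for every $i$,
$$\|\operatorname{proj}_Td_i\|^2=\|\operatorname{proj}_Ed_i\|^2-\langle d_i,x\rangle^2\ge(1-2/n)\|\operatorname{proj}_Ed_i\|^2.$$
Since $v\in T$, we may test the cosine measure on $v$, which gives $\chi_{\mathcal M}\ge(1-2/n)\chi_E$. Lemma 4.2 then yields $\chi_{\mathcal M}\ge(1-4.5/n)I_n$. By (2.2), this exceeds $I_m=(1-6/n+o(1/n))I_n$. $\square$

### 5.2 Low-rank matrix manifolds

We now allow manifolds that span the whole ambient space. The role of the dimension is then played by the squared Gaussian width of the tangent directions.

**Theorem 5.2.** Let $\mathcal M_0\subset\mathbb R^n$ be an embedded submanifold of dimension $m\to\infty$, and let $S=\mathbb S^{n-1}\cap\bigcup_x\mathrm T_x\mathcal M_0$. Suppose that an integer $s$ satisfies $\max\{\omega(S)^2,\log n\}\le s\le n/A$. Let $\mathcal M=U\mathcal M_0$ for a random orthogonal matrix $U$. Then, for both choices of $D_n$,
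$$\frac{nm}{\log(2n/m)}\lesssim\chi_{\mathcal M}\lesssim\frac{ns}{\log(n/s)}.$$

**Proof.** At the image of any fixed point of $\mathcal M_0$, there are almost surely $N$ projected directions. Lemma 3.2 gives the lower bound.

For the upper bound, note that every $x\in\mathcal M$ satisfies
$$\|\operatorname{proj}_{\mathrm T_x\mathcal M}d_i\|\le\sup_{v\in S}\langle v,U^\top d_i\rangle .$$
The right-hand side is a $1$-Lipschitz function of the uniform unit vector $U^\top d_i$, with mean $\omega(S)/a_n$. By (T1) and a union bound, its maximum over $i$ is $\lesssim\sqrt{s/n}$.

By Lemma 3.3, whp every unit tangent vector of $\mathcal M$ has inner product at least $\sqrt{\log(n/s)/n}$ with some $d_i$. After normalization, the infimum of the projected cosine measures is therefore $\gtrsim\sqrt{\log(n/s)/s}$. $\square$

**Corollary 5.1.** Let $\mathcal M_0\subset\mathbb R^{p\times p}$ be the manifold of rank-$r$ matrices, or the Grassmann manifold of rank-$r$ orthogonal projectors. Suppose $p\to\infty$ and $1\le r\le p/(8A)$, and let $\mathcal M=U\mathcal M_0$ as above. Then
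$$\chi_{\mathcal M}\asymp\frac{rp^3}{\log(p/r)},\qquad\frac{I_m}{\chi_{\mathcal M}}\asymp r^2\log(p/r)\to\infty.$$

**Proof.** In both cases $n=p^2$ and $rp/2\le m\le2rp$, and tangent vectors have rank at most $2r$. A standard Gaussian $p\times p$ matrix has expected operator norm at most $2\sqrt p$ [17, Section 7.3]. Thus $\omega(S)\le2\sqrt{2rp}$, and Theorem 5.2 applies with $s=8rp$. $\square$

## 6 Conclusion

We compared the projected and intrinsic versions of two minimal positive bases. On a random subspace of large dimension $m$, projection gives the smaller complexity measure from codimension $2$ up to codimension $(2+o(1))m^2\log m$. When the codimension is proportional to $m$, it saves a factor of order $m$ in worst-case evaluations and matches the order of the intrinsic coordinate PSS. The advantage of intrinsic polling proved in [3] therefore does not extend to all PSSs and manifolds.

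Our results are asymptotic, and they concern one random orientation kept throughout the run. On curved manifolds we compared complexity measures only, without proving matching evaluation lower bounds. Another open question is whether $\chi_T/m^2$ converges when $k/m$ tends to a positive constant. Its limit would identify the best codimension for projected polling.
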